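# k-Median/Means with Outliers via Nearest-Facility Queries: The Optimal Ratio in Every $\ell_p$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fpt algorithm of Chen, Han, Xu, Xu and Zhang (COCOON'23) for $k$-median/means with $m$ outliers guesses a leader in each cluster, opens the facility nearest to it, and loses a factor of $3$/$9$. We ask for the best ratio when nearest-facility queries are the only access to the facilities, but any point of $\ell_p^d$ may be queried. For every fixed $1\le p<\infty$, we characterize this ratio by a dimension-free geometric constant. A randomized algorithm attains it up to $\varepsilon$ in $(k+m+1)^{k\cdot\mathrm{poly}(1/\varepsilon)}(nd)^{O(1)}$ time, and any smaller ratio needs $2^{\Omega(d)}$ queries. For $k$-median, the constant is below $1+\sqrt2$ for every finite $p$, equals $1$ only for $p=2$, and tends to $(9+4\sqrt2)/7\approx2.094$ as $p\to\infty$. In $\ell_\infty$ itself, the optimal ratio jumps to $3$. The same statements hold for $k$-means with these numbers squared.

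**Keywords:** Approximation algorithm · Fixed-parameter tractability · Clustering with outliers · Query complexity

## 1 Introduction

In $k$-median with outliers ($k$-MedO), one opens $k$ facilities, discards $m$ of the $n$ clients, and pays the distance from each remaining client to its closest open facility. In $k$-means with outliers ($k$-MeaO), the distances are squared. The outlier model goes back to Charikar et al. [7].

Both problems have constant-factor approximations in polynomial time, see Gupta et al. [12] and Jiang [14]. Without outliers, Cohen-Addad et al. [10] obtain the ratios $1+2/e+\varepsilon$ and $1+8/e+\varepsilon$ in *fixed-parameter tractable* (fpt) time, and a recent preprint [19] reports the first of them in polynomial time. Agrawal et al. [2] extend both ratios to outliers in time exponential in $m$. Goyal et al. [11] and Chen et al. [9] obtain $3+\varepsilon$ and $9+\varepsilon$ in $((k+m)/\varepsilon)^{O(k)}n^{O(1)}$ time.

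The algorithm of [9] searches a coreset for the *leader* of each optimal cluster, which is the client closest to the optimal facility. It then opens the facility nearest to that leader. This step needs no list of facilities, only a routine that returns a nearest one. It therefore makes sense when the facilities form a huge indexed database, or an exponentially large set of feasible objects.

The same factor $3$ appears in such settings for $k=1$. Li et al. [17] obtain it for flexible aggregate similarity search, which is $1$-median with outliers over a nearest-neighbor index. For rankings and partitions with a closest-fair-point oracle, Chakraborty et al. reduce it to $2.881$ [6] and $2.92$ [5]. In Euclidean space, the facility nearest to the centroid is well known to be optimal for $1$-means. For $\ell_p$ with $p\ne2$, we know of no published algorithm in this model that beats $3$/$9$ in high dimension.

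A query need not be placed at a client. This leads to our question: *if a leader may be any point of the space, how good can its nearest facility be?*

**Our Contribution.** Let $z=1$ for $k$-MedO and $z=2$ for $k$-MeaO. We define a *leader constant* $\rho_{p,z}$ and prove that $\rho_{p,z}^z$ is the approximation threshold with nearest-facility queries in $\ell_p^d$, for fixed $p$ and unbounded $d$. Theorem 1 gives the algorithm. Theorem 2 gives an unconditional lower bound, which holds already for $k=1$ and $m=0$. The threshold behaves as follows for both values of $z$.

| Space | $\rho_{p,z}$ |
|---|---|
| $p=1$ | $2$ |
| $1<p<2$ | between $2^{2/p-1}$ and $2^{1/p}$ |
| $p=2$ | $1$ |
| $2<p<\infty$ | between $2^{1-2/p}$ and $1+2^{1/2-1/p}$ |
| $p\to\infty$ | tends to $(9+4\sqrt2)/7\approx2.094$ |
| $p=\infty$ | $3$ |

Thus the ratios $3$/$9$ of [9] are optimal in $\ell_\infty$, while $2.42$/$5.83$ are achievable in every other $\ell_p$. The price is a larger exponent in the running time, which depends on $\varepsilon$ and $p$. We have no closed form for finite $p\notin\{1,2\}$. Our results concern oracle access, and we claim no improvement when all facilities can be read.

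The main idea is to replace an unknown facility by a probability distribution, which we call a *cloud*. For the lower bound, a cloud describes how to hide a facility. For the algorithm, it is a hypothesis that needs only $\mathrm{poly}(1/\varepsilon)$ corrections, whatever the dimension. The answers of the oracle either correct the hypothesis or steer a gradient descent towards a good query.

Several ingredients are borrowed. Leaders come from [10], their use with outliers from [9], and our coreset is the ring sampling of [2,8]. Repeatedly guessing a badly served client is the method of [1,3]. Describing limits of distance functions in $L_p$ by random measures is familiar from the theory of stable Banach spaces [15]. The closest geometric work is by Naor and Oleszkiewicz [18], who bound $\inf_q\mathbb E(\|x-q\|^z+\|f-q\|^z)$ for independent random vectors $x,f$. Our constant is different, since it measures the worst point of a ball around $q$, although for $z=1$ both equal $2$ in $\ell_1$.

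Section 2 presents the algorithm and Sect. 3 the lower bound. Section 4 estimates the leader constant, and Sect. 5 lists open questions.

## 2 A Query-Based Fpt Approximation

We write $\|\cdot\|$ for the $\ell_p$ norm. Unless stated otherwise, $1\le p<\infty$ is fixed, and hidden constants may depend on it. A query or an operation on reals, including taking powers, costs unit time.

**Definition 1.** *($k$-MedO/$k$-MeaO with an oracle) The input is a multiset $X$ of $n$ clients in $\mathbb R^d$ and integers $1\le k\le n$ and $0\le m<n$. A finite set $F\subset\mathbb R^d$ of facilities is accessible only through a fixed function $\mathrm{nn}$, which maps any $q\in\mathbb R^d$ to a nearest facility. The goal is to find $S\subseteq F$ with $|S|\le k$ minimizing*
$$cost_m(X,S)=\min_{O\subseteq X,\ |O|=m}\ \sum_{x\in X\setminus O}\mathrm{dist}(x,S)^z .$$

For a multiset $Y$ of $n$ points and a function $\phi\ge0$, let $\Phi(Y,\phi)$ be the $\ell_z$ norm of the $n-m$ smallest values of $\phi$ on $Y$. We write $\Phi(Y,S)$ when $\phi=\mathrm{dist}(\cdot,S)$, so $cost_m(X,S)=\Phi(X,S)^z$. Let $S^*$ be an optimal solution and $\mathrm{opt}=\Phi(X,S^*)$.

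**Definition 2.** *(Leader constant) A cloud is a finitely supported distribution on $\mathbb R^d$. For clouds $\mu$ (of clients) and $\nu$ (of facility positions), and real $z\ge1$, let*
$$D_\nu(y)=\big(\mathbb E_{f\sim\nu}\|y-f\|^p\big)^{1/p},$$
$$A_\mu(g)=\big(\mathbb E_{x\sim\mu}\|x-g\|^z\big)^{1/z},\qquad A_\mu(\nu)=\big(\mathbb E_{x\sim\mu}D_\nu(x)^z\big)^{1/z},$$
$$W(q)=\max\{A_\mu(g):\|g-q\|\le D_\nu(q)\}.$$
*Then $\rho_{p,z}$ is the least $\rho$ such that $\min_qW(q)\le\rho A_\mu(\nu)$ for all $d$, $\mu$ and $\nu$.*

Informally, $W(q)$ is the cost of the worst answer to the query $q$ when some facility lies at distance $D_\nu(q)$ from it. The functions $D_\nu$ and $A_\mu$ are convex and $1$-Lipschitz, and $D_\nu$ depends only on the coordinate marginals of $\nu$.

The argument of [9] gives $\rho_{p,z}\le3$. Indeed, if $q$ is a client minimizing $D_\nu$, then $\|x-q\|+D_\nu(q)\le3D_\nu(x)$ for every client $x$. Also $\rho_{p,z}\ge1$, as clients at $\pm1$ and a facility at $0$ show.

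We first need a coreset that is built without seeing $F$.

**Lemma 1.** *Let $z\in\{1,2\}$ and $\eta,\beta\in(0,1)$. In polynomial time, one can sample a multiset $C$ of $n$ points of $X$, with $O((k+m)\eta^{-4}\log n\log(n/\beta))$ distinct points, such that every fixed $1$-Lipschitz $\phi\ge0$ satisfies $|\Phi(X,\phi)-\Phi(C,\phi)|\le\eta\cdot\mathrm{opt}$ with probability at least $1-\beta$.*

*Proof.* The optimal leaders and outliers are at most $k+m$ clients that serve all of $X$ at cost at most $(2\,\mathrm{opt})^z$. A constant-factor approximation [13] therefore finds $B\subseteq X$ with $|B|\le k+m$ and $n\bar r^z:=\sum_x\mathrm{dist}(x,B)^z=O(\mathrm{opt}^z)$. Group the clients by their nearest point of $B$ and by the least integer $j\ge0$ with $\mathrm{dist}(x,B)\le2^j\bar r$. This gives $O((k+m)\log n)$ rings $P$ with $\sum_P|P|\,\mathrm{diam}(P)^z=O(\mathrm{opt}^z)$.

In each ring, keep $|P|\bmod s$ points. Replace the remaining part $P'$ by $s$ independent uniform samples from it, each repeated $|P'|/s$ times. By the Dvoretzky–Kiefer–Wolfowitz inequality, $s=O(\xi^{-2}\log(n/\beta))$ ensures, with probability $1-\beta$, that the distribution function of $\phi$ on every $P'$ changes by at most $\xi$.

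Match the old and new values on $P'$ in sorted order. Each absolute difference is at most $\mathrm{diam}(P)$, and their sum is at most $\xi|P|\,\mathrm{diam}(P)$. So the vector of all $n$ values moves by $O(\xi^{1/z})\,\mathrm{opt}$ in $\ell_z$. Since $\Phi$ is $1$-Lipschitz in this vector, it suffices to let $\xi$ be a small multiple of $\eta^2$. □

Next we turn a cloud into a facility, or else find a point that refutes the cloud.

**Lemma 2.** *Given $\mu$, the marginals of $\nu$, and $\eta,\tau>0$, a deterministic polynomial-time procedure with $\lceil(8d/\eta)^2\rceil$ queries returns either*

- *a facility $g$ with $A_\mu(g)\le(1+\eta)(\rho_{p,z}+\eta)A_\mu(\nu)+\tau$, or*
- *a hole, that is, a point $q$ with $\mathrm{dist}(q,F)>(1+\eta)D_\nu(q)+\tau$.*

*Proof.* Put $A=A_\mu(\nu)$, $J=\lceil(8d/\eta)^2\rceil$ and $q_1=\mathbb E_\nu f$. In step $t\le J$, ask for $g_t=\mathrm{nn}(q_t)$, and stop if $q_t$ is a hole. Otherwise let $u_t$ be a unit vector in the direction of $g_t-q_t$ (arbitrary if $g_t=q_t$), and define
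$$\Lambda_t(q)=\max_{\pm}A_\mu\big(q\pm D_\nu(q)u_t\big)\le W(q).$$
The function $(q,r)\mapsto\max_\pm A_\mu(q\pm ru_t)$ is convex, and nondecreasing in $r\ge0$. Hence $\Lambda_t$ is convex, and it is $2$-Lipschitz. Obtain $q_{t+1}$ from $q_t$ by subtracting $2A/\sqrt J$ times a subgradient of $\Lambda_t$ at $q_t$.

Let $q^*$ minimize $W$. Then $\|q_1-q^*\|\le A_\mu(q_1)+A_\mu(q^*)\le A+3A$. In the Euclidean norm, the initial distance is thus at most $4A\sqrt d$, and the subgradients have length at most $2\sqrt d$. The regret bound for online gradient descent [20] gives
$$\frac1J\sum_t\Lambda_t(q_t)\le\frac1J\sum_t\Lambda_t(q^*)+\frac{8dA}{\sqrt J}\le(\rho_{p,z}+\eta)A .$$

The point $g_t$ is within $\eta D_\nu(q_t)+\tau$ of the segment with endpoints $q_t\pm D_\nu(q_t)u_t$. On this segment, $A_\mu\le\Lambda_t(q_t)$. The triangle inequality between its endpoints gives $D_\nu(q_t)\le\Lambda_t(q_t)$. Therefore $A_\mu(g_t)\le(1+\eta)\Lambda_t(q_t)+\tau$, and we return the best $g_t$. □

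To find suitable clouds, we map them into a Hilbert space. Fix $\eta\le1/2$ and put $\theta=\eta^2/4$. Let $\lambda$ be the measure on $[d]\times\mathbb R$ with density $p|t|^{p-1}$ on each copy of $\mathbb R$. Define
$$G_\nu(j,t)=\Pr_{f\sim\nu}[f_j/t\ge1],\qquad \Psi(\nu)=\big(G_\nu,\ D_\nu(0)^p\big)\in L_2(\lambda)\oplus\mathbb R .$$
The map $\Psi$ is linear in the marginals of $\nu$. Since $0\le G_\nu\le1$ and $\int G_\nu\,d\lambda=D_\nu(0)^p$, we have $\|\Psi(\nu)\|_2^2\le2$ whenever $D_\nu(0)\le1$.

**Lemma 3.** *There is $\delta=\eta^{O(1)}$, independent of $d$, with the following property. If $D_\nu(0),D_{\nu'}(0)\le1$ and $\|\Psi(\nu)-\Psi(\nu')\|_2\le\delta$, then $|D_\nu(y)-D_{\nu'}(y)|<\theta$ whenever $\|y\|\le3/\eta$.*

*Proof.* Let $K(j,t)=\mathrm{sgn}(1-y_j/t)\,|1-y_j/t|^{p-1}-1$. Integrating the derivative of $|t-y_j|^p-|t|^p$ from $0$ to $f_j$, summing over $j$ and taking expectations gives
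$$D_\nu(y)^p=\|y\|^p+D_\nu(0)^p+\int G_\nu K\,d\lambda .$$
Put $M=3/\eta$ and let $\kappa\le1/2$. We split $\int|G_\nu-G_{\nu'}|\,|K|\,d\lambda$ according to $u=|y_j/t|$.

- Where $u\le\kappa$, we have $|K|=O(\kappa)$. Since $\int|G_\nu-G_{\nu'}|\,d\lambda\le2$, this part is $O(\kappa)$.
- Where $u\ge1/\kappa$, we have $|K|\,|t|^{p-1}=O(|y_j|^{p-1})$ and $|t|\le\kappa|y_j|$. This part is $O(\kappa M^p)$.
- The remaining region has measure at most $2(M/\kappa)^p$, and there $|K|=O(\kappa^{1-p})$. By Cauchy–Schwarz, this part is $O(\delta\kappa^{1-p}(M/\kappa)^{p/2})$.

Also $|D_\nu(0)^p-D_{\nu'}(0)^p|\le\delta$. Choosing first $\kappa$ and then $\delta$ as sufficiently high powers of $\eta$ makes $|D_\nu(y)^p-D_{\nu'}(y)^p|<\theta^p$. The claim follows from $|a-b|^p\le|a^p-b^p|$ for $a,b\ge0$. □

A *learner* has an anchor $a\in\mathbb R^d$ and a scale $R>0$. In coordinates where $a=0$ and $R=1$, let $L=\lceil d/\theta^p\rceil$ and $\Gamma=\{\pm(l/L)^{1/p}:l=0,\dots,L\}$. The learner maintains a polytope, initially consisting of all $d$-tuples of marginals on $\Gamma$ with $D_\nu(0)\le1$. Its current cloud $\nu$ minimizes $\|\Psi\|_2^2$ over the polytope, which is a convex quadratic program.

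In the original coordinates, the learner accepts two kinds of *cuts* at a point $y$. Each is linear in the unknown $\nu'$ after taking $p$-th powers.

- A *lowering cut* requires $D_{\nu'}(y)\le D_\nu(y)-2\theta R$. It is *correct for $f$* if $D_\nu(y)>(1+\eta)\|y-f\|+\eta^2R$.
- A *raising cut* requires $D_{\nu'}(y)\ge D_\nu(y)+2\theta R$. It is *correct for $f$* if $\|y-f\|>(1+\eta)D_\nu(y)+\eta^2R$.

A cut is rejected if $\|y-a\|>3R/\eta$ or if it empties the polytope.

**Lemma 4.** *Let $\|f-a\|\le R$. A sequence of cuts that are all correct for $f$ contains no rejected cut and has length at most $T=\lceil2/\delta^2\rceil=\eta^{-O(1)}$.*

*Proof.* Normalize $a=0$ and $R=1$. Rounding each coordinate of $f$ towards zero gives $\hat f\in\Gamma^d$ with $\|\hat f\|\le1$ and $\|f-\hat f\|^p\le d/L\le\theta^p$. Since $\eta^2=4\theta$, the point mass at $\hat f$ satisfies every correct cut with slack $\theta$.

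Both $D_\nu(y)$ and $\|y-f\|$ are within $1$ of $\|y\|$. A correct cut therefore has $\eta(\|y\|-1)<2$, and so $\|y\|\le3/\eta$. Hence it is not rejected.

If $\nu'$ is the next cloud, then $|D_{\nu'}(y)-D_\nu(y)|\ge\theta$, and Lemma 3 gives $\|\Psi(\nu')-\Psi(\nu)\|_2>\delta$. As $\Psi(\nu)$ has minimum norm in a convex set containing $\Psi(\nu')$,
$$\|\Psi(\nu')\|_2^2\ge\|\Psi(\nu)\|_2^2+\|\Psi(\nu')-\Psi(\nu)\|_2^2>\|\Psi(\nu)\|_2^2+\delta^2 .$$
The squared norm never exceeds $2$, which bounds the length. □

The proof tolerates an error of $\theta^p$ in each normalized linear inequality. The cuts can thus be rounded to short rationals, and the quadratic programs solved deterministically in polynomial time.

Two preparations remain. If $\mathrm{opt}=0$, then $X$ has at most $k+m$ distinct points, and trying the nearest facilities of all $k$-tuples of them solves the instance. We run this check first and from now on assume $\mathrm{opt}>0$.

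We also need an estimate of $\mathrm{opt}$. The facilities nearest to the optimal leaders form a set $S_0$ with $\Phi(X,S_0)\le3\,\mathrm{opt}$. Its largest retained distance has the form $e=\|x-\mathrm{nn}(y)\|$ with $x,y\in X$, and $e/3\le\mathrm{opt}\le ne$. So $n$ queries yield a list $\mathcal U$ of $O(n^2\log n)$ positive numbers, one of which lies in $[\mathrm{opt},2\,\mathrm{opt}]$.

**Algorithm 1.** Query-based fpt approximation

1. Sample $C$ by Lemma 1.
2. For all $U\in\mathcal U$, anchors $a_1,\dots,a_k\in C$ and scales $R_1,\dots,R_k\in\{2^jU/n:0\le j\le\lceil\log_2(2n)\rceil\}$, start $k$ learners. Explore to depth $kT$ the search tree in which a node with clouds $\nu_1,\dots,\nu_k$ does the following.
   - (a) Put $\phi(x)=\min_i(D_{\nu_i}(x)+\eta R_i)$. Discard the $m$ clients of $X$ with largest $\phi$, and split the others into $X_1,\dots,X_k$ by the minimizing index.
   - (b) For each nonempty $X_i$, apply Lemma 2 to the uniform distribution $\mu_i$ on $X_i$, the cloud $\nu_i$ and $\tau=\eta^2R_i$.
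   - (c) If all calls return facilities, record them as a solution. Otherwise create a child by a raising cut at the first hole, in the learner concerned.
   - (d) For every $i$ and every distinct $x\in C$, create a child by a lowering cut at $x$ in learner $i$.
3. Return the cheapest recorded solution.

Children whose cuts are rejected are omitted, and ties are broken by a fixed rule. The algorithm does not need to know $\rho_{p,z}$.

**Theorem 1.** *Fix $1\le p<\infty$ and $z\in\{1,2\}$. For every $\varepsilon\in(0,1)$, Algorithm 1 with $\eta=\Theta(\varepsilon)$ returns a $(\rho_{p,z}^z+\varepsilon)$-approximation with probability at least $1-1/n$. It uses $(k+m+1)^{k\cdot\mathrm{poly}(1/\varepsilon)}(nd)^{O(1)}$ time and queries.*

*Proof.* With $X$ in place of $C$, step 2 would deterministically generate $n^{O(kT)}$ nodes. The actual nodes are among these, because $C$ only selects which branches are explored. Take $\beta=n^{-\Theta(kT)}$. With probability at least $1-1/n$, the conclusion of Lemma 1 then holds for $\mathrm{dist}(\cdot,S^*)$ and for the function $\phi$ of every node. Assume that it does.

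Let $f_1,\dots,f_k$ list, with repetitions if necessary, the facilities of $S^*$ that serve a retained point in $\Phi(C,S^*)$. Choose $U\in[\mathrm{opt},2\,\mathrm{opt}]$. Let $a_i$ be the point of $C$ closest to $f_i$, so $\|a_i-f_i\|\le\Phi(C,S^*)\le2U$. Let $R_i$ be the smallest available scale that is at least $\|a_i-f_i\|$. Then
$$R_i\le2\|x-f_i\|+U/n\qquad\text{for all }x\in C. \tag{1}$$

From this root, move to a child whenever its cut, made in learner $i$, is correct for $f_i$. By Lemma 4, within $kT$ steps we reach a node that offers no correct cut. A hole always gives a correct raising cut, since $f_i\in F$. So this node records a solution $S=\{g_i\}$.

No lowering cut at this node is correct, that is, $D_{\nu_i}(x)\le(1+\eta)\|x-f_i\|+\eta^2R_i$ for all $i$ and all $x\in C$. By (1),
$$\phi(x)\le(1+5\eta)\min_i\|x-f_i\|+2\eta U/n\qquad\text{for all }x\in C.$$
Consequently,
$$\Phi(X,\phi)\le(1+5\eta)\Phi(C,S^*)+2\eta U+\eta\,\mathrm{opt}\le(1+O(\eta))\,\mathrm{opt}.$$

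On $X_i$ we have $D_{\nu_i}\le\phi$ and $\eta^2R_i\le\eta\phi$. Lemma 2 therefore gives
$$\sum_{x\in X_i}\|x-g_i\|^z\le(\rho_{p,z}+O(\eta))^z\sum_{x\in X_i}\phi(x)^z .$$
Summing over $i$ yields $\Phi(X,S)\le(\rho_{p,z}+O(\eta))\,\mathrm{opt}$.

Finally, $C$ has $((k+m)T\log n/\eta)^{O(1)}$ distinct points. The number of nodes is thus at most $|\mathcal U|\cdot((k+m)T\log n/\eta)^{O(kT)}$, and each takes polynomial time. The time bound follows from $(\log n)^K\le K^{O(K)}n$. □

Lemma 1 also holds for $p=\infty$. Applying it to $S^*$ and the at most $n^k$ sets $\{\mathrm{nn}(x_1),\dots,\mathrm{nn}(x_k)\}$ with $x_i\in X$ shows that the algorithm of [9] keeps its ratio $3^z+\varepsilon$ in our model. We accordingly set $\rho_{\infty,z}=3$.

## 3 A Matching Lower Bound

In this section $k=1$ and $m=0$. We write $A(g)=(\frac1n\sum_{x\in X}\|x-g\|^z)^{1/z}$. The first lemma hides one good facility behind many bad ones, and it holds in any norm.

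**Lemma 5.** *Let $\rho\ge1$ and $w>\rho v>0$. Let $f$ be a finitely supported random point such that*

1. *$A(f)\le v$ with probability at least $1-\pi$, and*
2. *for each fixed $q$, with probability at least $1-\pi$ some point $g$ has $\|g-q\|\le\|f-q\|$ and $A(g)\ge w$.*

*Then for every randomized algorithm making at most $Q$ queries, there is a finite $F$ on which it finds a $\rho^z$-approximation with probability at most $(Q+2)\pi$.*

*Proof.* Choose $w'\in(\rho v,w)$ and put $\xi=\min\{w'-v,w-w'\}$. Let $F_0$ be a finite $\xi/2$-net of the compact level set $\{A=w'\}$.

Suppose that both events hold for a point $q$. If $A(q)\ge w'$, the segment from $q$ to $f$ meets the level set at distance at least $\xi$ from $f$. Otherwise the segment from $q$ to $g$ meets it at distance at least $\xi$ from $g$. In both cases, $\mathrm{dist}(q,F_0)<\|q-f\|$.

Fix the coins of the algorithm and run it on $F_0$. Its queries and its output are at most $Q+1$ points that do not depend on $f$. With probability at least $1-(Q+2)\pi$, we have $A(f)\le v$ and all these points are strictly closer to $F_0$ than to $f$. The run on $F_0\cup\{f\}$, with the same tie-breaking within $F_0$, is then identical and does not output $f$. Every other facility has $A=w'>\rho v$, so the run fails. Averaging gives a fixed $f$ as required. □

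For a cloud $\nu$ on $\mathbb R^a$, let $\nu^N$ be the law of $N^{-1/p}(f_1,\dots,f_N)\in\mathbb R^{aN}$ with independent blocks $f_i\sim\nu$. For $y=N^{-1/p}(y_1,\dots,y_N)$, let $\bar y=\frac1N\sum_iy_i$. For $x\in\mathbb R^a$, let $x^N=N^{-1/p}(x,\dots,x)$. Convexity gives
$$D_{\nu^N}(y)=\Big(\frac1N\sum_iD_\nu(y_i)^p\Big)^{1/p}\ge D_\nu(\bar y),\qquad\|x^N-y\|\ge\|x-\bar y\| . \tag{2}$$

**Lemma 6.** *Let the support of $\nu$ have diameter at most $\Delta$, where $\Delta>0$. For every $y\in\mathbb R^{aN}$ and $\xi>0$,*
$$\Pr_{f\sim\nu^N}\Big[\big|\|y-f\|-D_{\nu^N}(y)\big|\ge\xi\Big]\le2\exp\big(-2(\xi/\Delta)^{2p}N\big).$$

*Proof.* Let $E$ be one of the two tail events, and assume that it is nonempty. Let $h(f)$ be the least number of blocks of $f$ that must be changed to enter $E$. Then $\mathrm{dist}(f,E)^p\le h(f)\Delta^p/N$. By the triangle and Minkowski inequalities, $\xi^p\le\mathbb E\,\mathrm{dist}(f,E)^p$. Hence $\mathbb Eh\ge(\xi/\Delta)^pN$. McDiarmid's inequality gives $\Pr[E]=\Pr[h=0]\le\exp(-2(\mathbb Eh)^2/N)$. □

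**Theorem 2.** *Let $1\le p\le\infty$, $z\in\{1,2\}$ and $1\le\rho<\rho_{p,z}$. There is $c>0$ such that, for infinitely many $d$, every algorithm that finds a $\rho^z$-approximation in $\ell_p^d$ with probability at least $1/2$ needs $2^{cd}$ queries. This holds even for $k=1$, $m=0$ and $n\le d$.*

*Proof.* First let $p<\infty$. Take clouds $\mu,\nu$ on some $\mathbb R^a$ with $w_0:=\min_qW(q)>\rho A_\mu(\nu)$. After a small perturbation of its probabilities, $\mu$ is uniform on a multiset of $n$ points. Choose $\xi>0$ with $w_0-\xi>\rho(A_\mu(\nu)+\xi)$. Let $d=aN$, use the $n$ points $x^N$ as clients, and draw $f\sim\nu^N$.

Since $D_{\nu^N}(x^N)=D_\nu(x)$, Lemma 6 gives $A(f)\le A_\mu(\nu)+\xi$ except with probability $2^{-\Omega(d)}$.

For any $q$, choose $u$ with $\|u\|\le D_\nu(\bar q)$ and $A_\mu(\bar q+u)\ge w_0$. By (2), the point $g=q+u^N$ has $\|g-q\|\le D_{\nu^N}(q)$ and $A(g)\ge w_0$. Except with probability $2^{-\Omega(d)}$, we have $\|f-q\|>D_{\nu^N}(q)-\xi$. Moving $g$ towards $q$ by at most $\xi$ then verifies the second condition of Lemma 5 with $w=w_0-\xi$.

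Now let $p=\infty$. The clients are $2e_1,\dots,2e_d$, where the $e_j$ are the standard basis vectors. A point of $\{\pm1\}^d$ is at distance $1$ from $2e_j$ if its $j$-th coordinate is $1$, and at distance $3$ otherwise. Let each coordinate of $f\in\{\pm1\}^d$ be $-1$ independently with probability $\xi$. By a Chernoff bound, $A(f)\le1+O(\xi)$ except with probability $2^{-\Omega(d)}$.

Given $q$, let $I$ index its $\lceil\xi d\rceil$ largest coordinates. Let $g_j$ be a sign nearest to $q_j$ for $j\in I$, and let $g_j=-1$ otherwise. Then $A(g)\ge3-O(\xi)$ for large $d$. Except with probability $(1-\xi)^{|I|}$, some $l\in I$ has $f_l=-1$. If $j\in I$ or $q_j\le0$, then $|q_j-g_j|\le|q_j-f_j|$. For every other $j$,
$$|q_j-g_j|=q_j+1\le q_l+1=|q_l-f_l| .$$
Thus $\|g-q\|\le\|f-q\|$, and Lemma 5 applies when $\xi$ is small enough. □

## 4 The Value of the Leader Constant

Throughout this section $p<\infty$. We first compare different values of $z$.

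**Lemma 7.** *The constant $\rho_{p,z}$ is nondecreasing in $z$, and $\rho_{p,z}=\rho_{p,p}$ for $1\le z\le p$.*

*Proof.* Let $z<z'$. If $\nu$ is a point mass, querying that point gives ratio $1$. Otherwise $D_\nu>0$ everywhere. Define distributions $\mu'\propto D_\nu^{z-z'}\mu$ and $\omega\propto D_\nu^z\mu$, and let $t(x)=\|x-g\|/D_\nu(x)$. Then $A_\mu(g)/A_\mu(\nu)$ with exponent $z$ equals $\|t\|_{L_z(\omega)}$. This is at most $\|t\|_{L_{z'}(\omega)}$, which equals $A_{\mu'}(g)/A_{\mu'}(\nu)$ with exponent $z'$. Hence $\rho_{p,z}\le\rho_{p,z'}$.

It remains to show that $\rho_{p,1}\ge\rho_{p,p}$. Take any $\mu,\nu$, and let $w_0=\min W$ and $A_0=A_\mu(\nu)$, both with exponent $p$. Consider the pair $\mu^N,\nu^N$ with exponent $1$. Jensen's inequality gives $A_{\mu^N}(\nu^N)\le A_0$.

For any $q$, choose $u$ with $\|u\|\le D_\nu(\bar q)$ and $D_\mu(\bar q+u)\ge w_0$. By (2), $g=q+u^N$ satisfies $\|g-q\|\le D_{\nu^N}(q)$ and $D_{\mu^N}(g)\ge w_0$. Lemma 6, applied to $\mu$, gives $\mathbb E_{x\sim\mu^N}\|x-g\|\ge w_0-o(1)$ as $N\to\infty$, uniformly in $q$. So $w_0\le\rho_{p,1}A_0$. □

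**Lemma 8.** *Let $z\in\{1,2\}$. Then $\rho_{p,z}\le\min\{1+2^{|1/2-1/p|},\,5^{|1-2/p|}\}$. If $p\le2$, then also $\rho_{p,z}\le2^{1/p}$.*

*Proof.* Put $\Delta=2^{|1/2-1/p|}$. By Lewis's theorem [16] (John's theorem when $p=1$), every subspace of $L_p$ of dimension at most two has a Euclidean norm $|\cdot|_E$ with $|\cdot|_E\le\|\cdot\|_{L_p}\le\Delta|\cdot|_E$. Apply this to $\mathrm{span}\{1,f_j\}\subseteq L_p(\nu)$, and let $q_j$ be the orthogonal projection of $f_j$ onto the constants.

Fix $x$, and put $a_j=|x_j-q_j|$, $b_j=\|q_j-f_j\|_{L_p}$ and $c_j=\|x_j-f_j\|_{L_p}$. The functions $x_j-q_j$ and $q_j-f_j$ are orthogonal. Their sum has $L_p$ norm $c_j$, so their difference has $L_p$ norm at most $\Delta c_j$. Hence $a_j,b_j\le(1+\Delta)c_j/2$, and
$$\|x-q\|+D_\nu(q)=\|a\|+\|b\|\le(1+\Delta)\|c\|=(1+\Delta)D_\nu(x).$$
Orthogonality also gives $a_j^2+b_j^2\le\Delta^2c_j^2$. For $p\le2$, the reverse Minkowski inequality with exponent $p/2$ yields $\|a\|^2+\|b\|^2\le\Delta^2\|c\|^2$. Thus $1+\Delta$ can be replaced by $\sqrt2\Delta=2^{1/p}$. Both bounds pass to $W(q)$ by the triangle inequality.

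For the remaining bound we may take $z=2$, by Lemma 7. Let $Y=L_p(\nu;\ell_p^d)$, and consider the maps
$$V_1h=(h-\mathbb E_\mu h,\ \mathbb E_\mu h),\qquad V_2(h,v)=h-\mathbb E_\mu h+v$$
between $L_2(\mu;Y)$ and $L_2(\mu;Y)\oplus_2Y$. Their norms are at most $1$ for $p=2$ and at most $\sqrt5$ for $p\in\{1,\infty\}$. By Riesz–Thorin interpolation for mixed norms [4], they are at most $5^{|1-2/p|/2}$.

Take $h(x)=x-f$ and $q=\mathbb E_\mu x$. Then $h$ has norm $A_\mu(\nu)$, $V_1h=(x-q,q-f)$ and $V_2(x-q,q-g)=x-g$. If $\|q-g\|\le D_\nu(q)=\|q-f\|_Y$, it follows that $A_\mu(g)\le5^{|1-2/p|}A_\mu(\nu)$. □

We now determine the limit. Let $b=(2+4\sqrt2)/7$, so that $2+b=2\sqrt2\,b$, and put $\rho^*=1+b=(9+4\sqrt2)/7$.

**Lemma 9.** *$\rho_{p,p}\le4^{1/p}\rho^*$.*

*Proof.* Fix a coordinate $j$. Let $h(y)=\|y-f_j\|_{L_p(\nu)}$ and $s_j=\|h(x_j)\|_{L_p(\mu)}$, so that $\|s\|=A_\mu(\nu)$. If $s_j=0$, let $q_j$ be the common constant value of $x_j$ and $f_j$.

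Otherwise normalize so that $s_j=1$ and $\mathbb Ef_j=0$. Then $h$ is convex and $h(y)\ge|y|$. Some $y_0$ has $h(y_0)\le1$, and after a reflection $y_0\in[0,1]$. Let $q_j$ be the smallest point of $[0,y_0]$ with $h(q_j)\le b$. We claim that
$$|y-q_j|+b\le\rho^*\max\{h(y),1\}\qquad\text{for all }y\in\mathbb R. \tag{3}$$

If $q_j=0$ or $y\ge0$, then $|y-q_j|\le\max\{h(y),1\}$ and (3) follows. So let $y<0<q_j$. Then $h(q_j)=b>1$ and $q_j<y_0\le1$. Write $w=q_j-y$ and $H=h(y)$. Convexity on $y<q_j<y_0$ gives
$$\frac{H-b}{w}\ge\frac{b-1}{1-q_j}>0 .$$
Moreover, $H\ge-y$ gives $1-q_j\le1+H-w$. Combining these, $(b-1)w\le(H-b)(1+H-w)$, that is, $w(H-1)\le(H-b)(H+1)$. On the other hand,
$$(\rho^*H-b)(H-1)-(H-b)(H+1)=bH^2-(2+b)H+2b=b(H-\sqrt2)^2\ge0 .$$
Since $H>1$, we obtain $w\le\rho^*H-b$, which is (3).

We have $\mathbb E_\mu\max\{h(x_j),1\}^p\le2$. Undoing the normalization, (3) therefore implies, for every real $v_j$,
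$$\mathbb E_\mu|x_j-q_j-v_j|^p\le2(\rho^*)^p\max\{s_j,\ |v_j|/b\}^p .$$
This also holds when $s_j=0$. By construction, $D_\nu(q)\le b\|s\|$. For $\|v\|\le D_\nu(q)$, summing over $j$ gives $A_\mu(q+v)^p\le4(\rho^*)^p\|s\|^p$. □

**Lemma 10.** *$\rho_{p,p}\ge\max\{2^{|1-2/p|},\ 10^{-1/p}\rho^*\}$.*

*Proof.* We use three pairs of clouds in the plane, with uniform random signs. For a query $q$, let $r=D_\nu(q)$.

First let $x=(\pm1,0)$ and $f=(\pm1,0)$. Then $A_\mu(\nu)^p=2^{p-1}$ and $r\ge1$. Moving $q$ by $r$ in the second coordinate, away from zero, gives $W(q)^p\ge2$. So $\rho_{p,p}\ge2^{2/p-1}$.

Next let $x=(\pm1,0)$ and $f=(0,\pm1)$. Then $A_\mu(\nu)^p=2$ and $r\ge1$. Moving $q$ away from zero in the first coordinate gives $W(q)^p\ge2^{p-1}$. So $\rho_{p,p}\ge2^{1-2/p}$.

Finally let $x=(x_1,\pm1)$ and $f=(f_1,0)$, where
$$x_1=\begin{cases}-\sqrt2&\text{with probability }(\sqrt2)^{-p},\\ 1&\text{otherwise,}\end{cases}\qquad f_1=\begin{cases}4+2\sqrt2&\text{with probability }(3+2\sqrt2)^{-p},\\ 0&\text{otherwise.}\end{cases}$$
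Since $4+3\sqrt2=\sqrt2(3+2\sqrt2)$, each of the four outcomes contributes at most $1$ to $\mathbb E|x_1-f_1|^p$. Hence $A_\mu(\nu)^p\le5$.

If $r\ge b$, moving $q$ away from zero in the second coordinate gives $W(q)\ge2^{-1/p}(1+r)\ge2^{-1/p}\rho^*$. If $r<b$, we increase the first coordinate by $r$. The value $4+2\sqrt2$ of $f_1$ forces $q_1\ge4+2\sqrt2-(3+2\sqrt2)r$. The value $-\sqrt2$ of $x_1$ then gives
$$W(q)\ge\frac{q_1+r+\sqrt2}{\sqrt2}\ge3+2\sqrt2-(2+\sqrt2)r>3+2\sqrt2-(2+\sqrt2)b=\rho^* .$$
In both cases, $W(q)\ge10^{-1/p}\rho^*A_\mu(\nu)$. □

Lemmas 7–10 together give the following theorem.

**Theorem 3.** *Let $1\le p<\infty$ and $z\in\{1,2\}$. Then*
$$2^{|1-2/p|}\le\rho_{p,z}\le\min\{1+2^{|1/2-1/p|},\ 5^{|1-2/p|}\}<1+\sqrt2 .$$
*For $p\le2$ we also have $\rho_{p,z}\le2^{1/p}$, and in particular $\rho_{1,z}=2$. For $p\ge2$,*
$$10^{-1/p}\cdot\frac{9+4\sqrt2}{7}\ \le\ \rho_{p,1}=\rho_{p,2}\ \le\ 4^{1/p}\cdot\frac{9+4\sqrt2}{7}.$$

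## 5 Conclusion

With nearest-facility queries, the approximation threshold for $k$-MedO/$k$-MeaO in each fixed $\ell_p$ is given by the leader constant. It is already reached by a single cluster without outliers. Leaders chosen among the clients are optimal in $\ell_\infty$, while for every finite $p$ the ratios $3$/$9$ can be improved by a margin independent of $p$.

Three questions remain. We do not know a closed form for $\rho_{p,z}$, or whether it stays below $(9+4\sqrt2)/7$ for all finite $p$. We do not know whether $\rho_{p,1}=\rho_{p,2}$ for $1<p<2$. Finally, it would be useful to find the smallest ratio achievable within the $((k+m)/\varepsilon)^{O(k)}(nd)^{O(1)}$ time of the original leader algorithm.
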